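\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Bid}{\operatorname{bid}}

\title{Hare and Droop Full Justified Representation in\\ Near-Linear Time When Voters Outnumber Seats}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ai showed that, in an approval election with $n$ voters, $m$ candidates, and $k$ seats, a committee satisfying \emph{Full Justified Representation} (FJR) under the Hare or the Droop quota can be found with $O(kmn)$ rational operations. I give a deterministic algorithm that needs only $O(m(n+k)\log^3(2k))$ operations on integers of logarithmic length. Its committee satisfies Droop-FJR exactly, as well as the fractional strengthening FJR+ under the Hare quota. Whenever $n\ge k$, the running time is near-linear in the size of the $n\times m$ approval matrix. If also $m\ge2k$, it is optimal among deterministic algorithms with this input format, up to the factor $\log^3(2k)$. The algorithm lets all offers and pledges grow implicitly as the representation target falls, and it repairs the resulting overpayments by updating only greedily chosen blocks of voters.
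\end{abstract}

\section{Introduction}\label{sec:introduction}

In an approval-based multiwinner election, each of $n$ voters approves some of $m$ candidates, and $k$ candidates must be chosen. The justified-representation axioms \cite{aziz} express the requirement that this choice be proportional: a group that is large enough to deserve several seats, and that agrees on how to fill them, must not be left with less. The number of voters who deserve one seat is usually the Hare quota $n/k$. The smaller Droop quota $n/(k+1)$ protects more groups and gives stronger axioms \cite{droop}.

\emph{Full Justified Representation} (FJR), due to Peters, Pierczy\'nski, and Skowron \cite{pps}, asks for very little agreement. A group may name any set of candidates that it can afford. If each member approves at least $\ell$ candidates in that set, then some member must approve at least $\ell$ winners. For several years, no efficient way to meet this requirement was known. Ai \cite{ai} and, independently, Frank and Peters \cite{frank} then found polynomial-time algorithms. Ai's theorem covers both quotas. It uses $O(kmn)$ operations on rational numbers of $O(\log n+k^2\log k)$ bits.

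The factor $k$ in this bound has a clear source. The algorithm lowers a representation target from $k$ to $1$, and each voter below the target offers her balance divided by her distance from it. These offers change at every level, and at different rates for different voters, so the approval matrix is scanned again each time. Updating offers only when they have changed by a constant factor would be faster, but the resulting accounting proves only an approximate axiom. At the Droop quota, a group can exceed its threshold by as little as $1/(k+1)$ of a voter. This paper shows that the exact axiom can nevertheless be met at the cost of polylogarithmically many scans, provided that $n\ge k$.

\subsection{Results and Technical Overview}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an $n\times m$ approval matrix and a committee size $1\le k\le m$, returns a committee satisfying Droop-FJR and Hare-FJR+, and hence Hare-FJR. It performs
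\[
    O\bigl(m(n+k)\log^3(2k)\bigr)
\]
operations on integers of $O(\log(2nm))$ bits.
\end{theorem}

For $n\ge k$, the theorem replaces the factor $k$ in Ai's bound by $\log^3(2k)$, and it replaces long rational numbers by machine words. Every deterministic algorithm for Droop-FJR must read $(m-k)n/2$ matrix entries in the worst case (Observation~\ref{obs:lower}). The bound is therefore tight up to the logarithmic factors when $k\le\min\{n,m/2\}$. For arbitrary $n$, the ratio between the old and the new operation bounds is of order $\min\{n,k\}/\log^3(2k)$. With integers of polynomial length, the same number of operations also yields Droop-FJR+ (Corollary~\ref{cor:droopplus}).

The construction has two new ingredients. To describe them, I ignore rounding and give each voter one unit of money. At target $h$, a voter is \emph{active} if she approves fewer than $h$ selected candidates, and the difference is her \emph{gap}.

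The first ingredient is a state that remains meaningful when the target falls. An active voter $i$ holds a \emph{rebate} $d_{ic}\ge0$ on each selected candidate $c$ that she approves, and she has \emph{weight} $w_i=1+\sum_c d_{ic}$. She pledges
\[
    \frac{w_i}{h}-d_{ic}
\]
to each approved candidate, where $d_{ic}=0$ if $c$ is unselected. Her pledges to any $h$ approved candidates then total at least one, whatever the value of $h$. This is the voter-side inequality needed for FJR, and it now survives a change of level without any update. The price of this representation is that pledges to selected candidates keep growing, so these candidates become overpaid again. A voter can repair this by cutting her pledges and raising her weight, but she must then scan her ballot.

The second ingredient keeps the repairs cheap. Let $\Lambda$ be the sum of the reciprocal gaps of the active voters. One change of level overpays each candidate by at most $\Lambda/h$, and all selected candidates together by at most $\Lambda$. Since a voter's gap shrinks at every level, the values of $\Lambda$ sum to $O(n\log(2k))$ over the whole run. The overpayment is thus small and thinly spread, and it does not matter which supporters remove it. I divide the voters into blocks and repeatedly choose a block that removes much overpayment relative to the cost of updating it. Such a block can be found by one descent in a tree of partial sums.

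Section~\ref{sec:algorithm} gives the algorithm, Section~\ref{sec:complexity} bounds its running time, and Section~\ref{sec:proof} proves the representation guarantees.

\subsection{Related work}

\paragraph{Descending levels and budgets.}
The closest earlier work is that of Ai \cite{ai}. I take from it the rule that a voter's offer is her balance divided by her gap, and the row--column accounting that excludes FJR violations. Ai in turn draws on the descending levels of the Greedy Justified Candidate Rule (GJCR) \cite{brill} and on the budgets of the Method of Equal Shares \cite{mes}. Without its repair step, the algorithm below is essentially the Droop version of GJCR \cite{droop}. Choosing by the ratio of progress to cost is the classical greedy method for weighted set cover \cite{chvatal}, and trees of partial sums are standard. Unlike Ai's algorithm, mine revises earlier payments, and it need not return the same committee.

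\paragraph{The ``plus'' branch.}
Teh \cite{teh} introduced FJR+, a fractional strengthening of FJR. He showed that it can be verified in polynomial time, and that it can be satisfied in polynomial time even at the Droop quota. Neoh and Teh \cite{neohpb} extended the approach to participatory budgeting with additive utilities, where they obtain FJR up to one project.

\paragraph{Core stability.}
Becker, Greger, and Peters \cite{core} proved that the core is never empty. Their local search re-optimizes the voters' payments by linear programming. In polynomial time it finds a committee satisfying Hare core+, which implies Hare-FJR+, and it can also find a committee in the Droop core. Finding a committee in the Droop core+ is PLS-complete \cite{neohpls}. The core axioms are stronger than their FJR counterparts, and I do not claim them for my algorithm. The contribution here is the running time. To my knowledge, no near-linear bound was previously known even for Hare-FJR.

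\section{Preliminaries}\label{sec:preliminaries}

\begin{definition}[Election, committee, utility]
An \emph{election} consists of voters $N=\{1,\ldots,n\}$ with $n\ge1$, a set $C$ of $m$ candidates, approval sets $A_i\subseteq C$ for $i\in N$, and an integer $1\le k\le m$. A \emph{committee} is a set of $k$ candidates. The \emph{utility} of voter $i$ for $T\subseteq C$ is $u_i(T):=|A_i\cap T|$.
\end{definition}

The Hare and Droop quotas are $\lambda_H:=n/k$ and $\lambda_D:=n/(k+1)$.

\begin{definition}[Hare-FJR and Droop-FJR \cite{pps,droop}]
An \emph{objection} to a committee $W$ is a triple $(S,T,\ell)$, with $\varnothing\ne S\subseteq N$, $T\subseteq C$, and $\ell\in\{1,\ldots,k\}$, such that
\[
    u_i(T)\ge\ell>u_i(W)\qquad\text{for all }i\in S.
\]
The committee satisfies \emph{Hare-FJR} if every objection has $|S|<\lambda_H|T|$, and \emph{Droop-FJR} if every objection has $|S|\le\lambda_D|T|$.
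\end{definition}

FJR+ allows voters and candidates to take part in an objection fractionally. I use the following formulation, written in the notation that \cite{core} uses for core+.

\begin{definition}[FJR+]
A \emph{fractional objection} to $W$ consists of $\ell\in\{1,\ldots,k\}$, a nonzero vector $y\in\mathbb R_{\ge0}^N$, and a vector $z\in\mathbb R_{\ge0}^C$, such that every voter with $y_i>0$ has $u_i(W)<\ell$ and
\begin{equation}\label{eq:objection}
    \sum_{c\in A_i\setminus W}z_c+\sum_{c\in A_i\cap W}\min\{y_i,z_c\}\ge\ell y_i.
\end{equation}
The committee satisfies \emph{FJR+ at quota $q$} if every fractional objection has $\sum_i y_i<q\sum_c z_c$. \emph{Hare-FJR+} is the case $q=\lambda_H$. \emph{Droop-FJR+} requires $\sum_i y_i\le\lambda_D\sum_c z_c$ for every fractional objection.
\end{definition}

If $(S,T,\ell)$ is an objection, then the indicator vectors of $S$ and $T$ form a fractional objection at level $\ell$. Hence each version of FJR+ implies the corresponding version of FJR.

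An \emph{operation} is a memory access, comparison, addition, subtraction, multiplication, or integer division. I write $(x)^+:=\max\{x,0\}$ and $H_k:=\sum_{j=1}^k1/j$. Voters and candidates are always scanned in fixed orders.

\section{Construction of the Algorithm}\label{sec:algorithm}

The algorithm has an integer precision parameter $M\ge k$. Theorem~\ref{thm:main} uses $M=nk$. Define
\[
    L:=7k^2M,\qquad B:=L^2,\qquad Q:=\lfloor\lambda_DB\rfloor+1,\qquad
    \tau_h:=\lfloor L/h\rfloor\quad(1\le h\le k+1).
\]
Each voter has budget $B$, each candidate has price $Q$, and $\tau_h$ is an integer substitute for $1/h$. Since $B\ge k$,
\begin{equation}\label{eq:Q}
    nB<(k+1)Q
    \qquad\text{and}\qquad
    \frac{n}{2k}\le\frac QB\le\frac{2n}{k}.
\end{equation}
For $1\le h\le k$,
\begin{equation}\label{eq:tau}
    \frac L2\le L-h\le h\tau_h\le L
    \qquad\text{and}\qquad
    0\le\tau_h-\tau_{h+1}\le\frac{\tau_h}{h}.
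\end{equation}
The last inequality holds because $L\ge7k^3\ge2h^2(h+1)$, which gives
\[
    \tau_h-\tau_{h+1}\le\frac{L}{h(h+1)}+1\le\frac{L}{h^2}-1\le\frac{\tau_h}{h}.
\]

\subsection{State, offers, and pledges}

The state consists of a level $h$, a set $P$ of selected candidates, a set $I$ of \emph{active} voters, and, for each $i\in I$, an integer \emph{weight} $w_i$ and integer \emph{rebates} $d_{ic}$ for $c\in C$. Initially,
\[
    h=k+1,\qquad P=\varnothing,\qquad I=N,\qquad w_i=L,\qquad d_{ic}=0.
\]
The following quantities are functions of the current state. The \emph{offer} of an active voter is $\alpha_i:=w_i\tau_h$. The \emph{pledge} of voter $i$ to candidate $c$ is
\[
    p_{ic}:=\begin{cases}\alpha_i-d_{ic}&\text{if }i\in I\text{ and }c\in A_i,\\0&\text{otherwise,}\end{cases}
\]
and her total pledge to selected candidates is $s_i:=\sum_{c\in P}p_{ic}$. The \emph{bid} and the \emph{excess} of a candidate, selected or not, are
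\[
    \Bid(c):=\sum_{i\in N}p_{ic},\qquad e_c:=(\Bid(c)-Q)^+.
\]
A candidate with positive excess is \emph{overbid}. Initially every bid is at most $nL\tau_{k+1}\le\lambda_DB<Q$, so no candidate is overbid.

A voter who \emph{retires} leaves $I$ permanently. Her pledges to the members of $P$ just before she leaves become her \emph{payments} to them, and she pays nothing else. Payments are used only in the analysis. They are not counted in bids.

\subsection{Elementary steps}

The state changes only through three steps.
\begin{itemize}
    \item \textsc{Lower}: decrease $h$ by one. Then retire every active voter with $u_i(P)=h$.
    \item \textsc{Buy}$(c)$, for an overbid candidate $c\notin P$: add $c$ to $P$. Then retire every active voter with $u_i(P)=h$.
    \item \textsc{Adjust}$(i)$, for an active voter $i$, has two parts.

    \emph{Cut:} for each $c\in A_i\cap P$, increase $d_{ic}$ by $\min\{p_{ic},e_c\}$.

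    \emph{Raise:} using the value of $s_i$ after the cut, compute
    \[
        w':=\left\lfloor\frac{B-s_i}{L-u_i(P)\tau_h}\right\rfloor.
    \]
    Increase $d_{ic}$ by $(w'-w_i)\tau_h$ for each $c\in A_i\cap P$, and then set $w_i:=w'$.
\end{itemize}
The raise leaves all pledges to selected candidates unchanged. Up to rounding, it sets the voter's offer to her unpledged budget $B-s_i$ divided by her \emph{gap} $h-u_i(P)$.

The next lemma holds for any order of the steps. This leaves me free to choose an order that is fast.

\begin{lemma}\label{lem:invariants}
The following statements hold initially and after every step, as long as $h\ge1$.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item Voter $i$ is active if and only if $u_i(P)<h$.
    \item For each active voter $i$, we have $w_i\ge L$ and $0\le d_{ic}\le\alpha_i$, with $d_{ic}=0$ unless $c\in A_i\cap P$. Moreover,
    \[
        B-L<w_iL-\sum_c d_{ic}\le B.
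    \]
    \item Each retired voter has paid at most $B$ in total. For each $c\in P$, the payments to $c$ and $\Bid(c)$ sum to at least $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
All statements hold initially. A step never increases $h-u_i(P)$ and decreases it by at most one, and a voter retires exactly when it reaches zero. This proves (a).

Consider \textsc{Lower} or \textsc{Buy} before the retirements. Weights and rebates are unchanged, no offer or bid decreases, and a newly selected candidate has bid greater than $Q$. Thus (b) and (c) are preserved. A voter who now retires has $u_i(P)=h$, so she pays
\[
    h\alpha_i-\sum_c d_{ic}\le w_iL-\sum_c d_{ic}\le B.
\]
Her retirement moves each of her pledges to $P$ from the bid to the payments, which preserves (c).

Now consider \textsc{Adjust}$(i)$. The cut lowers a bid by at most its excess, and the raise does not affect bids on $P$. Hence (c) is preserved. Put $g:=L-u_i(P)\tau_h$, so that $0<g\le L$ by (a). Since $s_i=u_i(P)w_i\tau_h-\sum_c d_{ic}$,
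\[
    w_iL-\sum_c d_{ic}=w_ig+s_i.
\]
This quantity is at most $B$ before the cut, and the cut does not increase it. Therefore $w'\ge w_i$. By the definition of $w'$, the new value $w'g+s_i$ lies in $(B-g,B]$. Finally, no rebate decreases and no pledge becomes negative, so (b) holds.
\end{proof}

\begin{corollary}\label{cor:budget}
After every step with $1\le h\le k$, each active voter satisfies
\[
    \frac{B}{2h}\le\alpha_i\le\frac{B}{h-u_i(P)}.
\]
Furthermore, $\sum_{c\in P}\Bid(c)\le nB$ and $|P|\le k$.
\end{corollary}

\begin{proof}
The lower bound follows from $w_i\ge L$ and \eqref{eq:tau}. For an active voter,
\[
    s_i+(h-u_i(P))\alpha_i=h\alpha_i-\sum_c d_{ic}\le B.
\]
Both terms on the left are nonnegative. This gives the upper bound on $\alpha_i$, and also $s_i\le B$. Thus every voter, active or retired, contributes at most $B$ to the bids and payments on $P$. These sum to at most $nB$, and Lemma~\ref{lem:invariants}(c) gives $Q|P|\le nB<(k+1)Q$.
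\end{proof}

\subsection{Responses}

When a voter raises her offer, unselected candidates may become overbid. She then buys one of them and adjusts again.

\begin{algorithm}[H]
\caption{Response of a voter}\label{alg:respond}
\begin{algorithmic}[1]
\Procedure{Respond}{$i$}
    \While{$i\in I$}
        \State \textsc{Adjust}$(i)$
        \If{no candidate in $A_i\setminus P$ is overbid}
            \State \Return
        \EndIf
        \State \textsc{Buy}$(c)$ for the first overbid $c\in A_i\setminus P$
    \EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

The procedure terminates, since every repetition follows a purchase. For $V\subseteq N$, write $p(V,c):=\sum_{i\in V}p_{ic}$.

\begin{lemma}\label{lem:respond}
Suppose that all overbid candidates lie in $P$, and that the voters of a set $V$ respond one after another. Then the final excess of every $c\in C$ is at most
\[
    \bigl(e_c-p(V,c)\bigr)^+,
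\]
where $e_c$ and $p(V,c)$ are evaluated before the first response.
\end{lemma}

\begin{proof}
I first show that a candidate $c$ that is not overbid before a call \textsc{Respond}$(i)$ is not overbid after it. During the call, no other voter's pledge increases, so the other voters pledge at most $Q$ to $c$. This settles the cases in which $c\notin A_i$ or $i$ is inactive at the end. Otherwise, the call returns directly after an adjustment. If $c\notin P$ at that time, the exit test shows that $c$ is not overbid. If $c\in P$, the last cut left $e_c=0$ or $p_{ic}=0$, and in both cases $c$ is not overbid. Applying this to each call proves the lemma for candidates with no initial excess.

A candidate $c$ with positive initial excess lies in $P$, so no pledge to it increases during the responses. If it is overbid at the end, it was overbid throughout. Every voter of $V$ who had a positive pledge to $c$ has then retired or cut that pledge to zero. Hence its bid has fallen by at least $p(V,c)$.
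\end{proof}

\subsection{Choosing who responds}

Partition $N$ into $\min\{n,k\}$ nonempty \emph{blocks}, each of size at most $\beta:=\lceil n/k\rceil$. Fix a balanced binary tree with the blocks as leaves, and identify each node with the set of voters below it. For a node $V$, let $K(V)$ be its number of blocks, and put
\[
    \alpha(V):=\sum_{i\in V\cap I}\alpha_i,
    \qquad
    D(V):=|V|+\sum_{i\in V\cap I}|A_i|.
\]
Let $X\ne\varnothing$ be the current set of overbid candidates. Define
\[
    \Psi:=\frac Qk+\sum_{c\in X}e_c,
    \qquad
    \theta:=\frac{\Psi}{|X|},
\]
and, for each node $V$,
\[
    \kappa(V):=D(V)+K(V)|X|,\qquad
    G(V):=\sum_{c\in X}p(V,c),\qquad
    Z(V):=3m\beta\,\alpha(V)+\theta\,\kappa(V).
\]
For a block, $\kappa(V)$ measures the work of choosing it and letting its voters respond. It satisfies
\begin{equation}\label{eq:kappa}
    1\le\kappa(V)\le\beta+\beta m+m\le3m\beta.
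\end{equation}
The routine \textsc{Select} starts at the root and repeatedly moves to the child with the larger ratio $G/Z$, breaking ties to the left. It returns the block that it reaches.

\subsection{Complete algorithm}

\begin{algorithm}[H]
\caption{Descending levels with selective repair}\label{alg:main}
\begin{algorithmic}[1]
\Require An election and an integer $M\ge k$
\Ensure A committee $W$
\State initialize the state and the tree
\While{$h>1$}
    \State \textsc{Lower}
    \ForAll{$c\in C\setminus P$} \Comment{the sweep}
        \If{$c$ is currently overbid}
            \State \textsc{Buy}$(c)$
        \EndIf
    \EndFor
    \While{the set $X$ of overbid candidates is nonempty} \Comment{one round per iteration}
        \State $V\gets\textsc{Select}$
        \ForAll{$i\in V$}
            \State \textsc{Respond}$(i)$
        \EndFor
    \EndWhile
\EndWhile
\State \Return $P$ together with the first $k-|P|$ unselected candidates
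\end{algorithmic}
\end{algorithm}

\emph{Phase $h$} is the iteration of the outer loop in which the level is lowered to $h$. No bid increases during the sweep, so afterwards all overbid candidates lie in $P$. By Lemma~\ref{lem:respond}, this remains true at the start of every round, and no excess increases from one round to the next within the phase. When a phase ends, no candidate is overbid. The last line is well defined by Corollary~\ref{cor:budget}.

\paragraph{Running example.}
For illustration only, I ignore rounding and take $L=B=1$, $\tau_h=1/h$, and $Q=\lambda_D$. Let $n=6$, $k=3$, and $C=\{c_1,\ldots,c_4\}$, so that $Q=3/2$. Voters $1,2,3$ approve $\{c_1,c_2\}$, and voters $4,5,6$ approve $\{c_1,c_3\}$. The blocks are $\{1,2\}$, $\{3,4\}$, and $\{5,6\}$.

In phase $3$, every offer is $1/3$. The sweep buys $c_1$, whose excess is $1/2$. All blocks tie, and the first one responds. Voter $1$ cuts her pledge to $0$ and raises her offer to $1/2$. Voter $2$ cuts her pledge to $1/6$ and raises her offer to $5/12$. No excess remains, and the other four voters have not been updated.

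In phase $2$, the first three offers become $3/4$, $5/8$, and $1/2$ without any change of weights. The sweep buys $c_2$, and these three voters retire. The bids on $c_1$ and $c_3$ are then exactly $3/2$, so no round is needed. The other voters retire in phase $1$, and the last line of the algorithm adds $c_3$.

\section{Complexity}\label{sec:complexity}

The main task is to bound the sum of $\kappa(V)$ over all selected blocks. Let $\Lambda_h$ be the largest value of
\[
    \sum_{i\in I}\frac{1}{h-u_i(P)}
\]
after any step of phase $h$. Choose a maximizing state in each phase. Along these states, a voter's gap strictly decreases, and it lies in $\{1,\ldots,k\}$ while she is active. Each voter therefore contributes at most $H_k$, and
\begin{equation}\label{eq:harmonic}
    \sum_h\Lambda_h\le nH_k.
\end{equation}

The first lemma shows that each round makes progress in proportion to its cost.

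\begin{lemma}\label{lem:progress}
Consider a round that selects block $V$. Let unprimed quantities refer to its start and primed quantities to its end. If $X'\ne\varnothing$, then
\[
    \ln\frac{\Psi|X|}{\Psi'|X'|}\ge\frac{Q\,\kappa(V)}{Z(N)}.
\]
\end{lemma}

\begin{proof}
At an internal node, each of $G$ and $Z$ is the sum of its values at the two children, and $Z$ is positive. Hence the ratio $G/Z$ never decreases during the descent. Every candidate in $X$ has bid greater than $Q$, so
\[
    \frac{G(V)}{Z(V)}\ge\frac{G(N)}{Z(N)}\ge\frac{Q|X|}{Z(N)}.
\]
By \eqref{eq:kappa}, $Z(V)\ge\kappa(V)(\alpha(V)+\theta)$. Since $0\le p(V,c)\le\alpha(V)$,
\[
    \min\{p(V,c),\theta\}=\frac{\theta\,p(V,c)}{\max\{p(V,c),\theta\}}\ge\frac{\theta\,p(V,c)}{\alpha(V)+\theta}.
\]
Summing over $X$ and using $\theta|X|=\Psi$ gives
\begin{equation}\label{eq:cover}
    \sum_{c\in X}\min\{p(V,c),\theta\}
    \ge\theta\,\kappa(V)\frac{G(V)}{Z(V)}
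    \ge\Psi\,\frac{Q\,\kappa(V)}{Z(N)}.
\end{equation}
Lemma~\ref{lem:respond} shows that $X'\subseteq X$ and $\Psi-\Psi'\ge\sum_{c\in X'}p(V,c)$. Using $\ln(1/x)\ge1-x$ twice, I obtain
\begin{align*}
    \ln\frac{\Psi|X|}{\Psi'|X'|}
    &\ge\frac{\Psi-\Psi'}{\Psi}+\frac{|X\setminus X'|}{|X|}\\
    &\ge\frac1\Psi\Bigl(\sum_{c\in X'}p(V,c)+\theta\,|X\setminus X'|\Bigr)
    \ge\frac1\Psi\sum_{c\in X}\min\{p(V,c),\theta\}.
\end{align*}
Together with \eqref{eq:cover}, this proves the claim.
\end{proof}

The second lemma bounds $Z(N)$. It rests on a cancellation: the excess of each candidate carries a factor $1/h$, while the total length of the active ballots carries a factor $h$.

\begin{lemma}\label{lem:Z}
At the start of every round of phase $h$,
\[
    \frac{Z(N)}{Q}\le\zeta_h:=\frac{12m(n+k)}{n}\,\Lambda_h+\frac{6mn}{k}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda:=\Lambda_h$ and $\rho:=Q/B$. Corollary~\ref{cor:budget} gives $\alpha(N)\le B\Lambda$ after every step of the phase.

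Consider the state just after the sweep. Before the phase, every bid was at most $Q$. Since then, no weight or rebate has changed, and the active set has not grown. By \eqref{eq:tau},
\[
    e_c\le\sum_{i\in I:\,c\in A_i}w_i(\tau_h-\tau_{h+1})\le\frac1h\sum_{i\in I:\,c\in A_i}\alpha_i.
\]
Since $X\subseteq P$ and active voters have $u_i(P)<h$, it follows that
\[
    \max_c e_c\le\frac{B\Lambda}{h}
    \qquad\text{and}\qquad
    \sum_{c\in X}e_c\le\frac1h\sum_{i\in I}u_i(P)\alpha_i\le B\Lambda.
\]
Excesses do not increase from round to round. At the start of every round, therefore,
\begin{equation}\label{eq:theta}
    \Psi\le B\Lambda+Q
    \qquad\text{and}\qquad
    \theta\le\frac{B\Lambda}{h}+\frac Qk\le\frac{B\Lambda+Q}{h}.
\end{equation}

At the start of a round, unselected candidates are not overbid and carry no rebates. The lower bound on offers in Corollary~\ref{cor:budget} gives
\[
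    \frac{B}{2h}\sum_{i\in I}|A_i\setminus P|\le\sum_{c\notin P}\Bid(c)\le mQ.
\]
Each active voter approves at most $h-1$ selected candidates, so
\begin{equation}\label{eq:D}
    D(N)\le n+n(h-1)+2hm\rho=h(n+2m\rho).
\end{equation}
By \eqref{eq:theta}, \eqref{eq:D}, and $K(N)\le n$,
\[
    \theta\,\kappa(N)=\theta D(N)+K(N)\Psi\le2(B\Lambda+Q)(n+m\rho).
\]
Consequently,
\[
    \frac{Z(N)}{Q}\le\Lambda\Bigl(\frac{3m\beta}{\rho}+\frac{2n}{\rho}+2m\Bigr)+2n+2m\rho.
\]
Finally, \eqref{eq:Q}, $\beta\le(n+k)/k$, and $k\le m$ give
\[
    \frac{3m\beta}{\rho}\le\frac{6m(n+k)}{n},\qquad
    \frac{2n}{\rho}+2m\le6m,\qquad
    2n+2m\rho\le\frac{6mn}{k}.
\]
Substituting these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:total}
Every phase terminates. Over the whole run, the values $\kappa(V)$ of the selected blocks, each taken at the time of selection, sum to $O(m(n+k)\log^2(2k))$.
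\end{lemma}

\begin{proof}
At the start of a round, $1\le|X|\le k$ and $\sum_{c\in X}e_c\le nB<(k+1)Q$ by Corollary~\ref{cor:budget}. Hence
\[
    \frac Qk\le\Psi|X|\le Q+k(k+1)Q\le3k^2Q.
\]
Within a phase, $\ln(\Psi|X|)$ can thus fall by at most $\ln(3k^3)$. By Lemmas~\ref{lem:progress} and~\ref{lem:Z}, a round of phase $h$ that does not end the phase lowers it by at least $\kappa(V)/\zeta_h$. The values $\kappa(V)$ of these rounds therefore sum to at most $\zeta_h\ln(3k^3)$. Each is at least one, so the phase terminates. Its last round contributes at most $3m\beta$. By \eqref{eq:harmonic}, the total over all phases is at most
\[
    \sum_{h=1}^k\bigl(\zeta_h\ln(3k^3)+3m\beta\bigr)
    \le\bigl(12m(n+k)H_k+6mn\bigr)\ln(3k^3)+3m(n+k).\qedhere
\]
\end{proof}

\begin{theorem}[Running time]\label{thm:time}
For every integer $M\ge k$, Algorithm~\ref{alg:main} can be implemented with $O(m(n+k)\log^3(2k))$ operations on integers of $O(\log(2nmM))$ bits.
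\end{theorem}

\begin{proof}
Keep the approval matrix, a list of each ballot, a selection flag for each candidate, and the counters $u_i(P)$. Each tree node $V$ stores $K(V)$, $D(V)$, and $\sum_{i\in V\cap I}w_i$. For each candidate $c$, it also stores the two sums on the right-hand side of
\[
    p(V,c)=\tau_h\sum_{i\in V\cap I:\,c\in A_i}w_i-\sum_{i\in V\cap I}d_{ic}.
\]
These data are built from the leaves upward with $O(mn)$ operations. Any value $p(V,c)$ or $\alpha(V)$, and hence any bid or excess, is then available with $O(1)$ operations. A change of $h$ does not by itself alter any stored sum.

Adjusting or retiring voter $i$ affects only the nodes that contain her. In each such node, it affects $O(1)$ scalar entries and the entries of candidates in $A_i$. It therefore takes $O((1+|A_i|)\log(2k))$ operations.

Consider a round with selected block $V$. Computing $\theta$ and descending the tree take $O(|X|\log(2k))$ operations. Visiting the voters of $V$, with the first adjustment and exit test of each active one, takes $O(D(V)\log(2k))$ operations. The next set $X$ is a subset of the current one and is found with $O(|X|)$ operations. These costs total $O(\kappa(V)\log(2k))$. By Lemma~\ref{lem:total}, their sum over the run is within the claimed bound.

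The remaining work consists of the following.
\begin{itemize}
    \item There are at most $k$ purchases. Each takes $O(n)$ operations to update the counters and find the retiring voters. It causes at most one further adjustment and exit test, which take $O(m\log(2k))$ operations.
    \item There are at most $n$ retirements, each taking $O(m\log(2k))$ operations.
    \item Each of the $k$ phases takes $O(n+m)$ further operations for \textsc{Lower}, the sweep, and the first set $X$. Completing the committee takes $O(m)$ operations.
\end{itemize}
Since $k\le m$, this work totals $O(m(n+k)\log(2k))$.

By Lemma~\ref{lem:invariants} and Corollary~\ref{cor:budget}, all weights and rebates are integers between $0$ and $B=49k^4M^2$. All stored sums are therefore bounded by a fixed polynomial in $n$, $m$, and $M$. The same holds for the integers $G(V)$ and $k|X|Z(V)$, from which \textsc{Select} compares ratios by cross-multiplication.
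\end{proof}

A routine adversary argument shows that little room for improvement remains when $k\le\min\{n,m/2\}$.

\begin{observation}\label{obs:lower}
A deterministic algorithm that always returns a Droop-FJR committee reads at least $(m-k)n/2$ entries of the approval matrix on some input. For $k\ge2$, the same is true of Hare-FJR.
\end{observation}

\begin{proof}
Let $W$ be the output on the zero matrix. Suppose that, for some $c\notin W$, the entries of a set $S$ of more than $n/2$ voters are unread. Changing these entries to one does not change the output, and it makes $(S,\{c\},1)$ an objection. This violates the axiom, because $\lambda_D\le n/2$, and $\lambda_H\le n/2$ for $k\ge2$. Hence at least $n/2$ entries are read for each of the $m-k$ losing candidates.
\end{proof}

\section{Proofs of the FJR guarantees}\label{sec:proof}

\paragraph{Proof map.}
I follow the row--column argument of Ai \cite{ai}, applied to the pledges at the end of phase $\ell$. Each objecting voter pledges almost her whole budget to the proposed candidates, while each candidate receives at most $Q$. Every phase runs to completion, so no separate argument is needed when all seats are filled early. The rounding errors do not accumulate, because Lemma~\ref{lem:invariants}(b) holds after every step.

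\subsection{Common accounting lemmas}

\begin{lemma}\label{lem:row}
At the end of phase $\ell$, every active voter $i$ satisfies
\[
    \ell\alpha_i-\sum_c d_{ic}\ge\Bigl(1-\frac{3}{7M}\Bigr)B.
\]
\end{lemma}

\begin{proof}
By Corollary~\ref{cor:budget} and \eqref{eq:tau}, $w_i=\alpha_i/\tau_\ell\le2\ell L$. Using \eqref{eq:tau} again, together with Lemma~\ref{lem:invariants}(b),
\[
    \ell\alpha_i-\sum_c d_{ic}
    \ge w_iL-\sum_c d_{ic}-\ell w_i
    \ge B-L-2\ell^2L
    \ge B-3k^2L.
\]
The claim follows from $3k^2L=3B/(7M)$.
\end{proof}

\begin{lemma}\label{lem:quota}
For every integer $M\ge k$, the output $W$ of Algorithm~\ref{alg:main} satisfies FJR+ at quota $(1+1/M)\lambda_D$.
\end{lemma}

\begin{proof}
Let $(\ell,y,z)$ be a fractional objection to $W$, and consider the state at the end of phase $\ell$. Put $B':=(1-3/(7M))B>0$.

Fix a voter $i$ with $y_i>0$. Since $P\subseteq W$, she has $u_i(P)\le u_i(W)<\ell$ and is active. Let $a_c:=z_c$ for $c\in A_i\setminus W$, and $a_c:=\min\{y_i,z_c\}$ for $c\in A_i\cap W$. By \eqref{eq:objection}, these numbers sum to at least $\ell y_i$. If $d_{ic}>0$, then $c\in A_i\cap W$ and so $a_c\le y_i$. As pledges are nonnegative, Lemma~\ref{lem:row} gives
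\[
    \sum_c p_{ic}z_c
    \ge\sum_{c\in A_i}(\alpha_i-d_{ic})a_c
    \ge y_i\Bigl(\ell\alpha_i-\sum_c d_{ic}\Bigr)
    \ge B'y_i.
\]
No candidate is overbid at the end of the phase. Summing over voters therefore yields
\begin{equation}\label{eq:double}
    0<B'\sum_i y_i\le\sum_c\Bid(c)\,z_c\le Q\sum_c z_c.
\end{equation}
It remains to compare $Q$ with $B'$. Since
\[
    \Bigl(1+\frac1M\Bigr)\Bigl(1-\frac{3}{7M}\Bigr)=1+\frac{4}{7M}-\frac{3}{7M^2}\ge1+\frac{1}{7M}
\]
and $\lambda_DB/(7M)=7k^4Mn/(k+1)>1$, it follows that
\[
    \Bigl(1+\frac1M\Bigr)\lambda_DB'>\lambda_DB+1\ge Q.
\]
Together with \eqref{eq:double}, this gives $\sum_i y_i<(1+1/M)\lambda_D\sum_c z_c$.
\end{proof}

\subsection{Hare-FJR guarantee}

\begin{theorem}\label{thm:hare}
For every integer $M\ge k$, the output of Algorithm~\ref{alg:main} satisfies Hare-FJR+, and hence Hare-FJR.
\end{theorem}

\begin{proof}
This follows from Lemma~\ref{lem:quota}, because $(1+1/M)\lambda_D\le(1+1/k)\lambda_D=\lambda_H$.
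\end{proof}

\subsection{Droop-FJR guarantee}

At the Droop quota, the integrality of group sizes absorbs the remaining rounding error.

\begin{theorem}\label{thm:droop}
For every integer $M\ge nk$, the output of Algorithm~\ref{alg:main} satisfies Droop-FJR.
\end{theorem}

\begin{proof}
Suppose that an objection $(S,T,\ell)$ has $|S|>\lambda_D|T|$. Then $|T|\le k$, because $|S|\le n$. By integrality, $(k+1)|S|\ge n|T|+1$. Hence
\[
    |S|\ge\lambda_D|T|+\frac{1}{k+1}
    \ge\Bigl(1+\frac{1}{nk}\Bigr)\lambda_D|T|
    \ge\Bigl(1+\frac1M\Bigr)\lambda_D|T|.
\]
The indicator vectors of $S$ and $T$ now contradict Lemma~\ref{lem:quota}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $M=nk$ in Theorems~\ref{thm:time}, \ref{thm:hare}, and~\ref{thm:droop}.
\end{proof}

The operation bound does not depend on $M$. A standard estimate for linear programs, used in the same way for core+ in \cite{neohpls}, therefore extends it to Droop-FJR+. Because the integers are now long, this extension does not give a near-linear number of bit operations.

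\begin{corollary}\label{cor:droopplus}
A Droop-FJR+ committee can be computed deterministically with $O(m(n+k)\log^3(2k))$ operations on integers of polynomial bit length.
\end{corollary}

\begin{proof}
Put $r:=n+m+nk$ and $M:=(k+1)(rk)^r$, which can be computed by repeated squaring. Let $W$ be the output, and suppose that a fractional objection at level $\ell$ has $\sum_i y_i>\lambda_D\sum_c z_c$.

Fractional objections can be scaled by positive factors. Minimize $\sum_c z_c$ over those at level $\ell$ with $\sum_i y_i=1$. After each minimum in \eqref{eq:objection} is replaced by a variable bounded above by its two arguments, this is a linear program in at most $r$ nonnegative variables. Its data are integers of absolute value at most $k$. Its optimum $\sigma$ is attained at a vertex, so by Cramer's rule $\sigma$ has denominator at most $r!\,k^r\le(rk)^r$.

By assumption $n\sigma<k+1$, and therefore $n\sigma\le k+1-(rk)^{-r}$. Equivalently, $\lambda_D\sigma\le1-1/M$. The optimal objection thus has $(1+1/M)\lambda_D\sum_c z_c<1=\sum_i y_i$, contrary to Lemma~\ref{lem:quota}. The operation bound is Theorem~\ref{thm:time}.
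\end{proof}

\section{Conclusion \& Future Work}

When there are at least as many voters as seats, an exact Droop-FJR committee can be found in the time needed to read the approval matrix, up to a factor $O(\log^3(2k))$. Weights and rebates remove the need to update every voter at every level, and a greedy choice of voter blocks keeps the remaining repairs cheap.

Three questions remain open. For $n<k$, my bound is $O(mk\log^3(2k))$, and I do not know whether it can be made near-linear in $mn$. For ballots given as sparse lists, the natural goal is a bound near-linear in the number of approvals. Finally, it would be interesting to know whether an exactly core-stable committee can be found as quickly as an FJR committee.

\begin{thebibliography}{99}

\bibitem{ai}
Y.~Ai.
Full justified representation under Hare and Droop quotas in polynomial time.
arXiv preprint, August 2026.

\bibitem{aziz}
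H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2):461--485, 2017.

\bibitem{core}
P.~Becker, M.~Greger, and D.~Peters.
Existence of the core in approval-based committee elections.
arXiv:2609.11912, 2026.

\bibitem{brill}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
In \emph{Proceedings of EC}, 2023. arXiv:2302.01989.

\bibitem{droop}
M.~M. Casey and E.~Elkind.
Justified representation: From Hare to Droop.
arXiv:2508.00811, 2025.

\bibitem{chvatal}
V.~Chv\'atal.
A greedy heuristic for the set-covering problem.
\emph{Mathematics of Operations Research}, 4(3):233--235, 1979.

\bibitem{frank}
F.~Frank and J.~Peters.
Preprint giving a polynomial-time rule for FJR, 2026. Cited as described in \cite{ai,core}.

\bibitem{neohpb}
T.~Y. Neoh and N.~Teh.
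Strengthening proportionality in participatory budgeting with additive utilities.
arXiv:2609.08888, 2026.

\bibitem{neohpls}
T.~Y. Neoh and N.~Teh.
On the complexity of the Droop core+ and local search proportional approval voting.
arXiv:2612.20810, 2026.

\bibitem{pps}
D.~Peters, G.~Pierczy\'nski, and P.~Skowron.
Proportional participatory budgeting with additive utilities.
In \emph{Proceedings of NeurIPS}, 2021.

\bibitem{mes}
D.~Peters and P.~Skowron.
Proportionality and the limits of welfarism.
In \emph{Proceedings of EC}, 2020.

\bibitem{teh}
N.~Teh.
Preprint introducing FJR+, 2026. Cited as described in \cite{core,neohpls}.

\end{thebibliography}

\end{document}
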